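# Self-Healing Differentially Private Average Consensus: Open-Loop Obstructions and Near-Optimal Feedback Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private average consensus when the network must recover from arbitrary corruption of its memory. There are $n$ agents with real values, changes of size $\delta$ are protected at level $\epsilon$, and the horizon spans $m$ recovery times. We first consider open-loop perturbation, which includes every linear algorithm with additive noise. Its best root-mean-square error is of order $(\delta/\epsilon)\,m/\sqrt n$, no better than restarting a one-shot algorithm. We then design an unbiased algorithm in which each agent's randomization reacts to the announcements of the others. Under the same pure differential privacy guarantee, its error is $O\big((\delta/\epsilon)(\sqrt{m/n}+m/n)\log 2m\big)$, which is optimal among all algorithms up to the logarithm. Feedback is therefore worth a polynomial factor. We also determine how this gap depends on the range of the private values.

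**Keywords:** Average consensus, Differential privacy, Self-stabilization, Feedback, Multi-agent systems

## 1 Introduction

A network that operates for a long time must expect its memory to be disturbed. A self-healing algorithm returns to a correct answer after any such disturbance, without being told that one occurred. Privacy pulls in the opposite direction. Nozari, Tallapragada and Cortés (2017) show that the best algorithm in their family perturbs each private value once and never uses it again. Such an algorithm cannot repair a corrupted state, because repair requires the agents to keep returning to their private values. This raises a question: *once the network has to heal, is it still enough for each agent to perturb its value on its own, or must the perturbation react to what the other agents say?* We show that it must react, and we quantify the gain.

*Literature Review:* Huang et al. (2012) introduced differentially private consensus. Nozari et al. (2017) rule out exact convergence and obtain the variance $2\delta^2/(n\epsilon^2)$ by one-shot Laplace perturbation. Staircase noise (Geng and Viswanath, 2016) improves this by at most a constant factor when $\epsilon\le1$. Without faults, there is little reason to look beyond one-shot schemes. For instance, non-interactive randomized response is optimal among interactive protocols when each party holds a bit (Kairouz et al., 2015). Polynomial gains from interaction are known for other tasks (Joseph et al., 2019).

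Recovery from arbitrary states goes back to Dijkstra (1974). Ridgley et al. (2020) give an averaging algorithm that needs no reinitialization, under a different notion of privacy. Fiore and Russo (2019) combine differential privacy with resilience to a subset of faulty agents, whereas our faults affect all agents at once. Feldman et al. (2025) consider an intruder who reads the agents' memory rather than overwriting it. Joseph et al. (2018) track evolving data by letting users vote for global updates, assuming reliable memory and few changes.

The closest technique to ours is the gradual release of Koufogiannis et al. (2016), in which a Laplace-perturbed value is lazily revised and only the final likelihood matters for privacy. That mechanism is open loop, so our obstruction applies to it. For unbounded values, the best self-healing guarantee that we can derive from published results is the order $(\delta/\epsilon)m/\sqrt n$ given by periodic restarts.

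*Statement of Contributions:* Our first contribution is an obstruction: for unbounded values, no open-loop algorithm improves on periodic restarts by more than a constant factor. This holds whatever the state dimension, the gains, or the distribution and temporal correlation of the noise. Our second and main contribution is a feedback algorithm that beats this bound by a factor of order $\min\{\sqrt m,\sqrt n\}/\log 2m$. It is unbiased from every memory state and needs no bound on the values. Finally, we show that it is optimal up to the logarithm, and we treat values in an interval of any length $R\ge\delta/\epsilon$. In large networks, the optimal open-loop error grows like $\sqrt R$ until $R=m\delta/\epsilon$, while the error with feedback grows at most logarithmically. Theorem 5.8 collects these results.

## 2 Preliminaries

We write $\operatorname{Ave}(u)=\frac1n\sum_iu_i$ and $v_+=\max\{v,0\}$. The relation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$. All spaces are standard Borel and all maps are measurable. The distribution $\operatorname{Lap}(b)$ has density $e^{-|v|/b}/(2b)$ and variance $2b^2$.

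For laws $P,Q$ with densities $p,q$, let $D$, $\mathrm{TV}$ and $\chi^2$ denote relative entropy, total variation and chi-square divergence. We use the chain rule for $D$, the multiplicativity of $1+\chi^2$ over products, and the inequalities (Tsybakov, 2009)
$$
2\,\mathrm{TV}(P,Q)^2\le D(Q\|P),\qquad \int\frac{(p-q)^2}{p+q}\le 2\int(\sqrt p-\sqrt q)^2\le 2D(Q\|P).\tag{1}
$$
By Cauchy–Schwarz, $|\mathbb E_QX-\mathbb E_PX|^2\le\chi^2(Q\|P)\operatorname{var}_PX$. A binomial variable with mean $\lambda$ is at least $\lfloor\lambda\rfloor$ with probability at least $1/2$ (Kaas and Buhrman, 1980).

## 3 Problem statement

Consider $n\ge2$ agents on a connected undirected graph, with neighbor sets $\mathcal N_i$. Agent $i$ has a read-only private value $u_i\in U$, where $U=[0,R]$, or $U=\mathbb R$ and $R=\infty$. In rounds $k=0,\dots,T-1$, it sends a message $x_i(k)$ and updates its memory $z_i(k)$ by
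$$
\begin{aligned}
x_i(k)&=g_{i,k}\big(u_i,z_i(k),\eta_i(k)\big),\\
z_i(k+1)&=f_{i,k}\big(u_i,z_i(k),\eta_i(k),\{x_j(k)\}_{j\in\mathcal N_i}\big).
\end{aligned}
$$
Its estimate $\theta_i(k)\in\mathbb R$ is a function of $z_i(k)$. The noises $\eta_i(k)$ are independent across agents and rounds. Noise that is correlated in time can be generated through the memory. In the *nominal execution*, $z_i(0)$ is a prescribed function of $u_i$.

**Definition 3.1 (Differential Privacy).** The algorithm is $\epsilon$-differentially private if its nominal message sequence $\mathbf x$ satisfies $\mathbb P_u\{\mathbf x\in\mathcal O\}\le e^\epsilon\,\mathbb P_{u'}\{\mathbf x\in\mathcal O\}$ for every measurable $\mathcal O$ and all $u,u'\in U^n$ that differ in one coordinate by at most $\delta$.

This is the notion used by Nozari et al. (2017). We add the following requirement.

**Definition 3.2 (Self-Healing).** The algorithm is $(\tau,r)$-self-healing if, for every $u\in U^n$, time $k_0$ and memory content $z$, the execution started from $z(k_0)=z$ satisfies
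$$\mathbb E\big[(\theta_i(k)-\operatorname{Ave}(u))^2\big]\le r^2\quad\text{for all } i \text{ and } k_0+\tau\le k\le T.$$

Thus a fault may overwrite all memories, but not the private values, the program or the clock.

**Definition 3.3 (Open-Loop Perturbation).** The algorithm is *open loop* if there are reports $y_i(k)$, each a function of $u_i,\eta_i(0),\dots,\eta_i(k)$, such that:

1. the nominal messages $x(k)$ are a fixed function of the reports up to time $k$;
2. each sequence $\{y_i(k)\}_{k<T}$ is $\epsilon$-differentially private with respect to $u_i$.

Such an algorithm is differentially private, and it may process the reports in any way.

**Remark 3.4 (Linear Algorithms Are Open Loop).** Suppose that messages and updates are linear, with time-varying gains and an arbitrary additive noise process at each agent. Let $y_i(k)$ be the message that agent $i$ would send if it received only zeros. By superposition, $x_i(k)-y_i(k)$ is a fixed linear function of earlier messages. Messages and reports therefore determine each other causally, so privacy of the former implies privacy of the latter. This covers the algorithms of Huang et al. (2012) and Nozari et al. (2017). •

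Throughout, $\delta>0$, $0<\epsilon\le1$, $R\ge\delta/\epsilon$ and $T\ge\tau$. The number of recovery times and the effective range are
$$m=\lfloor T/\tau\rfloor,\qquad w=\min\{\epsilon R/\delta,\;m\}.$$

**Problem 1 (Self-Healing Private Average Consensus).** Determine the infimum $r^*$ of $r$ over $\epsilon$-differentially private $(\tau,r)$-self-healing algorithms, and the infimum $r^*_{\rm ol}$ over those that are open loop. •

## 4 Obstructions to Self-Healing Private Consensus

In this section, $n'=n-1$ and $u\in\{0\}\times\{0,\Delta\}^{n'}$, where $\Delta\le R$ is a multiple of $\delta$. Let $\mathcal F_k$ be generated by the noise before round $k$. By the Markov property, the nominal execution of a self-healing algorithm satisfies
$$
\mathbb E_u\big[(\theta_1(j\tau)-\operatorname{Ave}(u))^2\mid\mathcal F_{(j-1)\tau}\big]\le r^2,\qquad j=1,\dots,m.\tag{2}
$$

**Proposition 4.1 (Open-Loop Obstruction).** *We have*
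$$r^*_{\rm ol}\ge\frac1{56}\min\Big\{R,\ \frac\delta\epsilon\sqrt{\frac{mw}{n}}\Big\}.$$

*Proof.* Take $\Delta=\delta\lfloor w/\epsilon\rfloor\ge\delta w/(2\epsilon)$. By privacy, the laws of agent $i$'s reports under $u_i=\Delta$ and $u_i=0$ are equivalent, and their relative entropy is at most $w$.

Split the first $m\tau$ reports into $m$ blocks of length $\tau$. Let $D_{ij}$ be the relative entropy between the two conditional laws of agent $i$'s block $j$, given its earlier blocks. By the chain rule, some $j$ satisfies $\mathbb E\sum_{i\ge2}D_{ij}\le n'w/m$ under $u=(0,\Delta,\dots,\Delta)$.

Let $H$ consist of the reports of agents $2,\dots,n$ and the noise of agent 1 before block $j$. The laws of $H$ under our finitely many inputs are equivalent. Hence we can fix a value of $H$ for which
$$\sum_{i\ge2}D_{ij}\le n'w/m\le n'$$
and, by (2), $\theta=\theta_1(j\tau)$ has conditional mean-square error at most $r^2$ for all these inputs.

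Given this value, the $j$th blocks are independent. That of agent $i$ has a density $p_i$ or $q_i$, according as $u_i=0$ or $u_i=\Delta$. Moreover, $\theta$ is a function of these blocks and of independent noise of agent 1.

In this conditional experiment, draw $u_2,\dots,u_n$ independently, equal to $\Delta$ with probability $\pi$. Let $Q_\pi$ be the resulting law of the observations. For $\pi=1/2$, the posterior is a product, and $r^2$ is at least the expected posterior variance of the average. By (1),
$$
r^2\ge\frac{\Delta^2}{n^2}\sum_{i\ge2}\int\frac{p_iq_i}{2(p_i+q_i)}
\ge\frac{\Delta^2}{4n^2}\sum_{i\ge2}\big(1-\mathrm{TV}(p_i,q_i)\big)\ge\frac{\Delta^2n'}{16n^2}.
$$
Consequently, $\operatorname{var}_{Q_{1/2}}\theta\le2r^2+\Delta^2n'/(2n^2)\le10r^2$.

Now let $\rho=\frac12\min\{1,\sqrt{m/(nw)}\}$. Again by (1),
$$\chi^2(Q_{1/2+\rho}\|Q_{1/2})\le\prod_{i\ge2}(1+4\rho^2D_{ij})-1\le e-1.$$
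The means of $\theta$ under these two laws thus differ by at most $\sqrt{20}\,r$. By accuracy, they differ by at least $\rho\Delta n'/n-2r$. Therefore
$$r\ge\frac{\rho\Delta}{14}\ge\frac{\delta}{56\epsilon}\min\Big\{w,\sqrt{mw/n}\Big\}.$$
Either $\delta w/\epsilon=R$, or $w=m$ and the second term is the smaller one. In both cases the claim follows. ∎

To have a benchmark for general algorithms, we use the standard product structure of protocol likelihoods; see, e.g., Kairouz et al. (2015).

**Lemma 4.2 (Product Structure).** *For an $\epsilon$-differentially private algorithm, let $P_u$ be the joint law of the messages and the noise of agent 1. Then $dP_u/dP_0=\prod_{i:u_i=\Delta}\Lambda_i$, where the $\Lambda_i$ do not depend on $u$ and $|\log\Lambda_i|\le\epsilon\Delta/\delta$ almost surely.*

*Proof.* Given the past messages and the past noise of agent 1, the memories of agents $2,\dots,n$ are independent, and the law of the $i$th depends only on $u_i$ and the messages. This follows by induction. Each new message depends on a single agent's value, memory and noise, so conditioning on it preserves independence, and the update is local once the messages are given.

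Thus each $x_i(k)$, $i\ge2$, is drawn independently from a kernel depending only on $u_i$ and the earlier messages. Take densities with respect to the sum of the kernels for $u_i=0$ and $u_i=\Delta$. Then $P_u$ has density $\prod_{i\ge2}p_i(u_i,\mathbf x)$ with respect to a measure that does not depend on $u$.

By privacy, the set where $\prod_ip_i(0,\mathbf x)=0$ is null for every $P_u$. Elsewhere, set $\Lambda_i=p_i(\Delta,\mathbf x)/p_i(0,\mathbf x)$. This is also the likelihood ratio of the messages when only $u_i$ changes, so privacy gives the bound. ∎

**Proposition 4.3 (General Lower Bound).** *We have*
$$r^*\ge\frac1{230}\min\Big\{R,\ \frac\delta\epsilon\Big(\sqrt{\frac mn}+\frac mn\Big)\Big\}.$$

*Proof.* Let $A=\{\theta_1(j\tau)>10r\text{ for }j=1,\dots,m\}$. By (2) and Chebyshev's inequality, $P_0(A)\le100^{-m}$, while $P_u(A)\ge0.99^m$ whenever $\operatorname{Ave}(u)>20r$.

If $m\ge n'$, take $\Delta=\delta\lfloor\min\{m/(\epsilon n'),R/\delta\}\rfloor$ and $u=(0,\Delta,\dots,\Delta)$. Lemma 4.2 gives $P_u(A)\le(e/100)^m<0.99^m$. Hence
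$$r\ge\operatorname{Ave}(u)/20\ge\min\{\delta m/(40\epsilon n),\,R/80\}.$$

If $m<n'$, take $\Delta=\delta\lfloor1/\epsilon\rfloor$ and set $u_i=\Delta$ independently with probability $\rho=\sqrt{m/n'}$ for $i\ge2$. The mixture $\bar P$ has density $\prod_i(1+\rho\xi_i)$ with respect to $P_0$, where $\xi_i=\Lambda_i-1$ and $\xi_i^2\le3$. By Lemma 4.2, every nonempty product of distinct $\xi_i$ has mean zero under $P_0$. Therefore
$$
\bar P(A)^2\le P_0(A)\,\mathbb E_0\prod_{i\ge2}(1+3\rho^2+2\rho\xi_i)\le(e^3/100)^m<\tfrac14\,0.99^{2m}.
$$
With probability at least $1/2$, at least $\sqrt{mn'}/2$ of the values equal $\Delta$. It follows that $\Delta\sqrt{mn'}/(2n)\le20r$, and so $r\ge\delta\sqrt{mn'}/(80\epsilon n)$.

Both cases imply the claim because $n'\ge n/2$. ∎

In particular, for $U=\mathbb R$ no private algorithm is self-healing on an infinite horizon. For finite horizons there is a polynomial gap between the two propositions. We show next that feedback nearly attains the smaller bound.

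## 5 Self-Healing Private Consensus Algorithm

Each agent maintains a public guess of its value and occasionally announces a correction. When many guesses are wrong, the first corrections make the remaining agents check their guesses more intensely. The danger is that an agent that keeps passing intense checks loses its privacy. Our design rules this out for *every* message sequence, however unlikely. A correction erases the privacy loss accumulated between the old and new guesses, and the feedback is routed so that high intensity cannot persist where no erasure occurs.

We measure values in units of $b=4\delta/\epsilon$. Let $M=2^J$ be the least power of two with $M\ge24m$, and set $a_0=1/(32M)$ and $K=8e^5$. For $c\in\mathbb Z$, *cell* $c$ is the interval $[c,c+1]$. There are two cases.

- *Narrow range*, $\epsilon R/\delta\le m$. We use only the cells in $[0,\lceil R/b\rceil]$, of which there are at most $w$, and set $L=1+\lfloor\log_2w\rfloor$.
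- *Wide range*, $\epsilon R/\delta>m$. We use all cells and set $L=2J+8$.

In both cases, $L\lesssim\log 2w$.

*Scans.* Each agent has a public *center* $\mu\in\mathbb Z$ and a public function $\ell:\mathbb R\to\mathbb R$. Initially, $\mu=0$ and $\ell(v)=-|v|$. Put
$$\sigma(v)=-\operatorname{sgn}(v-\mu)\,\ell'(v).$$
We will show that $1\le\sigma\le3$ almost everywhere at all times.

A *right scan* has an integer *anchor* $o\ge\mu$ and probes each cell $c\ge o$ with an *intensity* $\alpha_c\in(0,1/16]$. Define
$$
\varphi_c(v)=\exp\Big(-\!\int_{[\mu,c+1]\cap[v,\infty)}\!(\sigma+2)\Big),\qquad
\psi_c(v)=\min\{(v-c)_+,1\},
$$
$$
F_c(v)=\sum_{o\le d<c}\psi_d(v)+\frac{\psi_c(v)}{\alpha_c\varphi_c(v)}.
$$
An agent with value $u$ tosses independent coins $B_c$ with success probabilities $\alpha_c\varphi_c(u)$. These probabilities are summable, so finitely many coins succeed.

- If none succeeds, the agent announces $\varnothing$, and we set $Y=0$.
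- Otherwise the scan *hits* the largest successful $c$. The agent announces $(c,Y)$, where $Y=F_c(u)+\operatorname{Lap}(K/\alpha_c)$, and its center moves to $c+1$. The cells between the old and new centers are *crossed*.

For an agent with value $v$, the outcome has density
$$
\begin{aligned}
p(\varnothing\mid v)&=\prod_{d\ge o}\big(1-\alpha_d\varphi_d(v)\big),\\
p(c,Y\mid v)&=\alpha_c\varphi_c(v)\prod_{d>c}\big(1-\alpha_d\varphi_d(v)\big)\,\frac{\alpha_c}{2K}\,e^{-\alpha_c|Y-F_c(v)|/K}.
\end{aligned}\tag{3}
$$
After the scan, $\log p(\text{outcome}\mid\cdot)$ is added to $\ell$. A *left scan* is the mirror image under $v\mapsto-v$.

*Epochs.* In each epoch, agents $1,\dots,n$ act in turn, and each performs four scans.

1. The first two are a right scan and a left scan. Each is anchored at the current center and has all intensities equal to $a_0$. Let $o_i$ be the resulting center.
2. The last two, the *measuring scans*, are a right scan and a left scan, both anchored at $o_i$. They use the feedback intensities below and return $Y_i^+$ and $Y_i^-$.

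The output of the epoch is
$$\hat\theta=\frac1n\sum_{i=1}^n\big(o_i+Y_i^+-Y_i^-\big).$$

*Feedback.* Number each agent's scans $t=0,1,\dots$; there will be at most $M$ of them. For $0\le j\le J$, a *$j$-window* is a set of $2^j$ consecutive scan numbers starting at a multiple of $2^j$. The $j$-window containing $t$ starts at $t_j=2^j\lfloor t/2^j\rfloor$.

For a given agent, let $\mu(t)$ be its center before scan $t$, and let $I[t',t]$ be the convex hull of $\mu(t'),\dots,\mu(t)$. Set $\operatorname{rk}(c,I)=0$ if cell $c$ is contained in $I$. Otherwise, let $\operatorname{rk}(c,I)$ be one plus the distance between the cell and $I$. The *class* $(j,s,h)$ of cell $c$ at scan $t$ is given by
$$
\begin{aligned}
j&=\max\{j'\le J:\operatorname{rk}(c,I[t_{j'},t])\ge1\},\\
s&=\lfloor\log_2\operatorname{rk}(c,I[t_j,t])\rfloor,\\
h&=\max\{h'\le j:\operatorname{rk}(c,I[t_j,t_{h'}])<2^{s+1}\}.
\end{aligned}
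$$
Both sets contain $0$. Informally, $j$ records how long the cell has gone uncrossed, $s$ how close the center has come to it, and $h$ how long ago the center first came that close.

Let $N$ be the number of earlier agents whose scan $t$ hit a cell that had class $(j,s,h)$ for them. In a measuring scan, a cell of this class has intensity $a_0$ if $s\ge L$. If $s<L$, its intensity is
$$
\alpha_c=\gamma_{jh}\Big(2^{-h}+\frac N{n+2^h}\Big),\tag{4}
$$
where
$$
\gamma_{jh}=\frac{10^{-4}\,2^{-(J-j)/4}\,\beta_{j-h}}{\min\{L,2^{j-h}\}},\qquad
\beta_q=\min\Big\{\frac{2^q}L,\frac L{2^q}\Big\}^{1/4}.
$$
Since $N<n$, all intensities are below $1/16$. The count $N$ is the only feedback in the algorithm.

*Network implementation.* Assume $\tau\ge6n$ and let each epoch last $\lfloor\tau/2\rfloor$ rounds. At most $6m$ epochs begin before time $T$. Fix a spanning tree rooted at agent 1, and number the agents in depth-first order.

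A *record* is a chronological list of scan outcomes, each being $\varnothing$ or a pair $(c,Y)$ with $c$ a probed cell. A record determines all centers, intensities and functions $\ell$.

In each epoch, the root's record travels around the tree on a schedule fixed by the clock. On its first visit to an agent, the agent checks that it is a record of the correct length, and otherwise replaces it by the all-$\varnothing$ record. The agent then appends its four scans. The root stores the returned record and sends $\hat\theta$ down the tree, or $0$ if the record is invalid. This takes at most $3(n-1)$ rounds. All agents adopt the result as their estimate at the end of the epoch.

**Remark 5.1 (Comparison with the Literature).** Lazy revision of a tent-shaped log-likelihood comes from Koufogiannis et al. (2016). The function $F_c$ uses the inverse-probability weighting of Horvitz and Thompson (1952), and dyadic windows are familiar from continual observation (Dwork et al., 2010). The new ingredients are the location-dependent slope that is reset by crossings, and the feedback law (4). •

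### 5.1 Invariance Analysis

The results of this subsection are deterministic and hold for every record. The *load* of an agent's cell is the sum of the intensities with which it has been probed since it was last crossed, or since the start if it never was.

**Proposition 5.2 (Bounded Load).** *Every load is at most $1/16$.*

*Proof.* Probes of intensity $a_0$ contribute at most $Ma_0=1/32$. We bound the contribution of (4) in two steps.

*Step 1: one window.* Fix a class $(j,s,h)$ and an $h$-window $W$. The times $t_j$ and $t_h$ are constant on $W$. For a given agent, let $\bar\mu=\max I[t_j,t_h]$. If a right scan $t\in W$ hits a cell $c$ of this class, then
$$\max I[t_j,t]+2^s\le c+1<\bar\mu+2^{s+1}.$$
Such a hit advances the right endpoint of the hull by at least $2^s$ and leaves it below $\bar\mu+2^{s+1}$. This can happen only once in $W$, and the same holds for left scans.

The whole network therefore has at most $2n$ hits of this class in $W$. For any agent, the values (4) for this class sum over $W$ to at most $3\gamma_{jh}$.

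*Step 2: counting windows.* Fix an agent and a cell $c$ last crossed in scan $t^*$, with $t^*=-1$ if it never was. Until the next crossing, $\operatorname{rk}(c,I[t_j,t])\ge1$ holds exactly when $t_j>t^*$. Having first index $j<J$ thus means $t_{j+1}\le t^*<t_j$. This confines $t$ to a single $j$-window, namely the second half of the $(j+1)$-window containing $t^*$. For $j=J$ there is only one window.

Fix $j$, this $j$-window, and $h\le j$. Consider the pairs $(s,W)$, with $s<L$ and $W$ an $h$-window, such that $c$ has class $(j,s,h)$ at some scan in $W$.

The window determines $s$, because
$$2^s\le\operatorname{rk}(c,I[t_j,t])\le\operatorname{rk}(c,I[t_j,t_h])<2^{s+1}.$$
Conversely, $s$ determines the window. This is clear if $h=j$. If $h<j$, let $t^\circ$ be the first time at which the nonincreasing function $t'\mapsto\operatorname{rk}(c,I[t_j,t'])$ is below $2^{s+1}$. Maximality of $h$ gives $t_{h+1}<t^\circ\le t_h$, so $t_h$ is the least multiple of $2^h$ that is at least $t^\circ$.

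Hence there are at most $\min\{L,2^{j-h}\}$ such pairs. Since $\sum_{q\ge0}2^{-q/4}<7$ and $\sum_{q\ge0}\beta_q<13$, the total contribution of (4) is at most
$$3\sum_{h\le j\le J}\min\{L,2^{j-h}\}\,\gamma_{jh}\le3\cdot10^{-4}\cdot7\cdot13<\tfrac1{32}.\qquad∎$$

**Proposition 5.3 (Slope Invariance).** *Each function $\ell$ is Lipschitz and satisfies $1\le\sigma\le3$ almost everywhere.*

*Proof.* We use induction over the scans and, by symmetry, consider a right scan. By the induction hypothesis, $3\le\sigma+2\le5$. The derivative of $-\log(1-\alpha_d\varphi_d)$ vanishes outside $[\mu,d+1]$. On a cell $c'$ inside this interval, it satisfies
$$
0\le\frac{\alpha_d(\sigma+2)\varphi_d}{1-\alpha_d\varphi_d}\le6\,\alpha_d\,e^{-3(d-c')}.\tag{5}
$$
Note that
$$\frac6{16}\sum_{q\ge0}e^{-3q}<\frac12.\tag{6}$$
In particular, the logarithms of the products in (3) are Lipschitz and can be differentiated termwise almost everywhere.

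*Crossed cells.* Suppose the scan hits $c$. On $[\mu,c+1]$, the function $\ell+\log\varphi_c$ has slope exactly $2$. By (5) and (6), the product in (3) lowers this slope by at most $1/2$. On cell $c$ we have $\varphi_c\ge e^{-5}$, so
$$|F_c'(v)|=\frac{|1-(v-c)(\sigma(v)+2)|}{\alpha_c\varphi_c(v)}\le\frac{4e^5}{\alpha_c}=\frac K{2\alpha_c}.$$
Elsewhere $|F_c'|\le1$. The Laplace factor thus changes the slope by at most $1/2$, and the new slope lies in $[1,5/2]$. The crossed cells are now to the left of the center. Hence $\sigma\in[1,5/2]$ on a cell just after it is crossed, as is also true initially.

*Uncrossed cells.* On an uncrossed cell $c'$, the functions $\varphi_c$ and $F_c$ of a hit are constant. So $\sigma$ can only increase there, through the terms (5). Each nonzero term comes from an uncrossed probed cell $d$ such that $c'=d$ or $c'$ lies between the center and $d$.

The center cannot later cross such a $d$ without crossing $c'$. As long as $c'$ remains uncrossed, all these intensities therefore remain in the loads of the cells $d$, which lie on one side of $c'$. By Proposition 5.2 and (6), the total increase is less than $1/2$. Thus $\sigma\le3$. ∎

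### 5.2 Accuracy and Differential Privacy

We begin with the statistics of one scan, conditional on the record preceding it.

**Lemma 5.4 (Single Scan).** *Let $\pi_c$ be the probability that a right scan hits $c$. Then*
$$\mathbb E\,Y=(u-o)_+,\qquad\operatorname{var}Y\le3K^2\sum_c\pi_c\,\alpha_c^{-2}.$$
*A left scan has mean $(o-u)_+$ and satisfies the same variance bound.*

*Proof.* Write $p_c=\alpha_c\varphi_c(u)$ and $G_c=\prod_{d>c}(1-B_d)$, so that $\pi_c=p_c\,\mathbb E\,G_c$. Let $\bar Y$ be $Y$ without its Laplace noise. Since $\sum_{c\ge o}\psi_c(u)=(u-o)_+$, checking each outcome gives
$$\bar Y-(u-o)_+=\sum_{c\ge o}G_c\,\psi_c(u)\Big(\frac{B_c}{p_c}-1\Big).$$
This sum has finitely many nonzero terms. They are centered and orthogonal, because $B_c$ is independent of the coins with larger index.

If $\psi_c(u)>0$, then $\varphi_c(u)\ge e^{-5}$. Hence
$$\operatorname{var}\bar Y\le\sum_c\pi_c\,\psi_c(u)^2p_c^{-2}\le e^{10}\sum_c\pi_c\alpha_c^{-2}.$$
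The Laplace noise adds $2K^2\sum_c\pi_c\alpha_c^{-2}$. ∎

**Proposition 5.5 (Accuracy).** *Let $\tau\ge6n$. From $\tau$ rounds after any fault onward, all agents hold the same unbiased estimate of $\operatorname{Ave}(u)$. In the original units, the algorithm is $(\tau,r)$-self-healing with*
$$r\lesssim\frac\delta\epsilon\Big(\sqrt{\frac mn}+\frac mn\Big)\log 2w.$$

*Proof.* At those times, the estimates are the output of a complete epoch that began no earlier than the fault. It suffices to analyze one epoch started from an arbitrary record.

We have $o_i+(u_i-o_i)_+-(o_i-u_i)_+=u_i$. By Lemma 5.4, the errors of the measuring scans are martingale differences in chronological order. Thus $\hat\theta$ is unbiased and
$$
n^2\operatorname{var}\hat\theta\le3K^2\,\mathbb E\sum_{\text{hits}}\alpha^{-2},\tag{7}
$$
where the sum runs over the hits of the measuring scans and $\alpha$ is the intensity of the cell hit.

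*Hits with $s<L$.* Fix a scan number and a class. Successive hits of this class have $N=0,1,2,\dots$ in (4). With $\nu=1+n2^{-h}\ge1$, their contribution is, for every outcome, at most
$$
\frac{(n+2^h)^2}{\gamma_{jh}^2}\sum_{N\ge0}\frac1{(N+\nu)^2}\le\frac{2(n+2^h)^2}{\gamma_{jh}^2\,\nu}\le\frac{2(n+M)\,2^h}{\gamma_{jh}^2}.
$$
The identity $2^{-q}\min\{L,2^q\}^2=L\beta_q^4$ gives
$$2^h\gamma_{jh}^{-2}=10^8\,ML\,2^{-(J-j)/2}\beta_{j-h}^2.$$
Summing over $j$ and $h$, the $L$ values of $s$, and the two scan numbers yields $O\big((n+M)ML^2\big)$.

*Hits with $s\ge L$.* These occur only in the wide range, and each moves the center by at least $2^L$. Let $\lambda=32M^2$. A right scan from $\mu$ to $\mu'$ has the following two properties, and a left scan has their mirror images.

(a) $\mathbb P\{\mu'\ge\max\{u,\mu\}+\lambda\}\le e^{-3\lambda}\le e^{-M}$. Indeed, $\varphi_c(u)\le e^{-3(c+1-\max\{u,\mu\})}$ for the relevant cells, and $\alpha_c\le1/16$.

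(b) If the anchor is $\mu$ and all intensities are $a_0$, then $\mathbb P\{\mu'<u-\lambda-1\}\le e^{-a_0\lambda}=e^{-M}$. Indeed, if $\mu<u-\lambda-1$, then $[u-\lambda-1,u]$ contains at least $\lambda$ probed cells. Each has $\varphi_c(u)=1$, and all their coins must fail.

Apply (b) to an agent's first two scans and (a) to its last three. Outside an event of probability $5e^{-M}$, its centers after the second, third and fourth scans lie in $[u-3\lambda-1,\,u+2\lambda+1]$. This interval has length $5\lambda+2<256M^2=2^L$, so no measuring hit has $s\ge L$. The expected contribution of such hits to the sum in (7) is therefore at most $10n\,e^{-M}(32M)^2\lesssim n$.

We conclude that $\operatorname{var}\hat\theta\lesssim(M/n+M^2/n^2)L^2$. The result follows from $M\le48m$ and $b=4\delta/\epsilon$. ∎

**Proposition 5.6 (Differential Privacy).** *The algorithm is $\epsilon$-differentially private.*

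*Proof.* The nominal messages are a function of the final record, with the last epoch completed if necessary. The density of this record is the product of the factors (3), which equals
$$\exp\sum_{i=1}^n\big(\ell_i(u_i)+|u_i|\big).$$
Here $\ell_i$ is the final function of agent $i$, and it is determined by the record. By Proposition 5.3, the exponent is $4$-Lipschitz in each $u_i$. In units of $b$, adjacent values differ by at most $\epsilon/4$. ∎

**Remark 5.7 (Privacy During Faults).** Suppose that $f$ faults overwrite the memories, with times and contents fixed independently of the private values. After each fault, the scans extend a fixed record. Until the next fault, their log-likelihood in $u_i$ is a difference of two functions covered by Proposition 5.3, and so is $6$-Lipschitz. The faulty execution is therefore $(1+3f/2)\epsilon$-differentially private. •

### 5.3 Optimal Trade-Offs

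We can now answer Problem 1.

**Theorem 5.8 (The Value of Feedback).** *On every connected graph with $\tau\ge6n$,*
$$r^*_{\rm ol}\asymp\min\Big\{R,\ \frac\delta\epsilon\sqrt{\frac{mw}n}\Big\},$$
*and*
$$r_0\lesssim r^*\lesssim r_0\log 2w,\qquad\text{where}\quad r_0=\min\Big\{R,\ \frac\delta\epsilon\Big(\sqrt{\frac mn}+\frac mn\Big)\Big\}.$$
*In particular, for unbounded values,*
$$\frac{\min\{\sqrt m,\sqrt n\}}{\log 2m}\lesssim\frac{r^*_{\rm ol}}{r^*}\lesssim\min\{\sqrt m,\sqrt n\}.$$

*Proof.* The lower bounds are Propositions 4.1 and 4.3. For finite $R$, the constant estimate $0$ has error at most $R$ and is open loop. Together with Propositions 5.5 and 5.6, this proves the upper bound on $r^*$. It remains to attain $(\delta/\epsilon)\sqrt{mw/n}$ in open loop.

In the wide range, $w=m$. Let every agent report $u_i+\operatorname{Lap}(6m\delta/\epsilon)$, with fresh noise in each of the at most $6m$ epochs, and average the reports along the tree. The reports are private by composition, and the error is $6\sqrt2\,m\delta/(\epsilon\sqrt n)$.

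In the narrow range, run our algorithm with all intensities equal to $a_0$. An agent's nominal outcomes then depend only on its own value and noise. All loads are at most $1/32$, so the proofs of Propositions 5.3 and 5.6 show that each agent's outcomes are private. The algorithm is thus open loop. Since $\pi_c\le a_0$ and there are at most $w$ cells, Lemma 5.4 bounds the variance of a scan by $3K^2w/a_0\lesssim mw$. Summing the martingale differences and restoring the units completes the proof. ∎

For example, take unbounded values and a target error equal to a sufficiently large constant multiple of $\delta/\epsilon$. Open-loop perturbation sustains this accuracy for $\Theta(\sqrt n)$ recovery times. Feedback sustains it for $\Omega(n/\log^2n)$ recovery times, and no algorithm exceeds $O(n)$.

## 6 Conclusions

When a private consensus network must recover from memory faults, independent perturbation by each agent is polynomially suboptimal. We have determined the optimal open-loop error up to constants, and designed an unbiased feedback algorithm that is optimal among all algorithms up to a factor $\log 2w$. We do not know whether this factor is necessary. The construction has large constants, circulates a growing record, and needs a recovery time linear in $n$. Natural next steps are to obtain the same accuracy with bounded memory, and with a recovery time comparable to the diameter of the graph.
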